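# Constant-Competitive Privacy Auctions Under Arbitrary Externalities

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A crowdsensing platform buys differential privacy from workers to meet an accuracy requirement. Because noise is shared, the privacy levels needed from different workers depend on one another. We allow this dependence to be arbitrary: the sufficient privacy profiles form any publicly known closed set that excludes zero. Each worker has a private linear cost, charged on her contracted privacy level, and a private cap on that level. Let $B$ be the least that a fully informed platform offering one price per unit of privacy would pay after losing its most valuable worker. Whenever $B$ is finite, we meet the requirement with a deterministic truthful auction that pays at most $4B$, and with a universally truthful auction that pays at most $eB$ in expectation. The result covers every set-system procurement problem. No truthful auction guarantees a factor below $4/3$ in general. If removing a worker raises the single-price optimum by a factor of at most $1+\delta$, the best guarantee against that optimum is $1+\Theta(\sqrt\delta)$. The main auction requires exact optimization. Without caps, any $\alpha$-approximation algorithm can be used instead, at a further factor of $\alpha$. For set systems without caps, we also determine, up to constants, the optimal overpayment given cost predictions.

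***Index Terms*—** Crowdsensing, privacy auction, externality, frugality, prior-free mechanism design.

## I. INTRODUCTION

### A. Motivation

Zhang, Yang, He, Li, and Zhang [1] study a platform that wants an accurate aggregate of workers' data for the smallest total payment. The workers generate the noise jointly, so each worker's privacy level depends on who else is recruited. Their auction pays a common price per unit of privacy, which it finds by deleting winners one at a time. They also introduce *privacy-proactive* workers, who refuse any privacy level above a private cap.

The question of how much such a platform must pay remains open. The guarantee in [1] is instance-dependent and compares with the optimal total cost, against which no truthful auction can bound its payment by a constant (Proposition 1). For workers with caps, the approximation ratio is left to future work. The analysis is also tied to one weighted sum and one noise rule.

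We ask whether a truthful auction can pay about as little as the best common price, whatever the task and whatever the externality. There are three obstacles.

- *Overpayment.* The VCG auction may pay every member of a team as though she alone had beaten the competing team. Its payment can exceed our benchmark by a factor linear in the number of workers [4].
- *Externalities.* By raising her bid, a worker can make a cheap solution unavailable. The next solution may use her at a higher price and in a larger quantity.
- *Two-Dimensional Bids.* By lowering her cap, she can steer the platform in a second way. Monotonicity in the cost bid no longer implies truthfulness.

### B. Summary of Main Contributions

All upper bounds assume that no single worker is indispensable.

- *A Constant for Every Externality.* Our main result, Theorem 3, gives ratios $4$ (deterministic) and $e$ (randomized) against the best single price with one worker removed. It holds for every closed set of nonzero privacy profiles, with private costs and private caps. In the model of [1], it returns one of that paper's own allocations and gives a constant payment guarantee for privacy-proactive workers.
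- *Small Bidders.* If removing a worker raises the single-price optimum by a factor of at most $1+\delta$, a randomized auction tuned to $\delta$ pays $1+O(\sqrt\delta)$ times that optimum. This order is tight, and the general ratio is at least $4/3$ (Corollary 1 and Theorem 4).
- *Computational Efficiency.* Without caps, any $\alpha$-approximation algorithm for the underlying covering problem gives a truthful $4\alpha$-competitive auction with polynomially many calls (Theorem 1). The algorithm need not be monotone.
- *Beyond One Price.* For set systems with $n$ workers and no caps, cost predictions with error $\eta$ give the optimal ratio $\Theta(\min\{\eta^2,n\})$ against the true optimal cost with one worker removed. Against $r$ class-specific prices, the ratio lies between $\Omega(r)$ and $O(r\log n)$ (Theorems 2 and 5).

The method is to run an auction at each of a geometric sequence of budgets. A worker keeps her contracts from every budget up to the first one at which she cannot obstruct the purchase. She thus receives in advance whatever she could gain by obstruction, and the total is a geometric series.

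### C. Related Work

Ghosh and Roth [2] introduced privacy auctions and the single-price benchmark for them. They solved the symmetric counting problem and asked whether the benchmark could be justified or improved. Dandekar et al. [3] treated weighted sums under a budget. Jin et al. [10] gave an approximately truthful single-price auction for a covering constraint in crowdsensing. Private capacities have been studied in Bayesian procurement [11] and in prior-free multi-unit procurement [12].

Frugal mechanism design compares payments with the second-best cost or with first-price equilibrium payments. No constant ratio is possible against either, even for paths [4]–[6]. Optimal or nearly optimal ratios are known for particular families, including paths, flows, cuts, and vertex covers [6]–[8]. Our benchmark is different. It is the procurement counterpart of the benchmark of competitive auctions [13], and we know of no earlier constant guarantee against it for general set systems.

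Xu and Lu [9] studied frugality with predictions on parallel paths. For a parameter $1\le\kappa\le n^{1/3}$, their ratio is $\kappa(1+\eta)$ if $\eta\le\kappa$ and $n^2/\kappa$ otherwise. They also proved a deterministic lower bound of $\Omega(\eta^2)$ for $\eta=O(\sqrt n)$. Theorem 2 matches that bound on every set system, with no parameter and with a worst case of $O(n)$.

Several of our ingredients are standard. Proportional division of a budget appears in cost sharing, profit extraction, and budget-feasible design [13]–[15]. Algorithm 2 is a descending clock auction in the sense of [16]. Randomly shifted geometric grids appear in consensus estimation [17] and in online bidding [18], where the constants $4$ and $e$ also arise. Rising offers were used for privacy in [19], and the freedom to buy more than is needed was used for covering auctions in [20]. Our contribution is the truthful combination of different budgets, including for two-dimensional bids.

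Section II presents the model and this combination. Sections III and IV treat workers without and with caps. Section V proves the lower bounds, and Section VI concludes.

## II. PRIVACY AUCTIONS WITH ARBITRARY EXTERNALITY

### A. System Overview

The workers are $\mathcal N=\{1,\dots,n\}$. An aggregation scheme has *profile* $x\in\mathbb R_+^n$ if it is $x_i$-differentially private with respect to each worker $i$. We write $|x|=\sum_i x_i$.

The task is described by a public, nonempty, closed set $K\subseteq\mathbb R_+^n$ with $0\notin K$. Each $x\in K$ is the profile of a scheme that meets the accuracy requirement. An allocation $\epsilon\in\mathbb R_+^n$ is *feasible* if $\epsilon\ge x$ for some $x\in K$, since the scheme for $x$ then honors every promised level $\epsilon_i$. We assume no convexity or symmetry.

Two examples will recur. In [1], the workers have positive weights $w_i$ summing to one, and the accuracy requirement fixes some $W\in(0,1)$. The profiles are

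$$
x_i=\frac{w_i\,\mathbf 1[i\in S]}{1-w(S)},\qquad W\le w(S)<1. \tag{1}
$$

In a *set system*, $K\subseteq\{0,1\}^n$ lists the teams that can perform the task.

### B. Auction Model

*1) Worker Model:* Worker $i$ has a private unit cost $v_i>0$ and a private cap $g_i\in(0,\infty]$. If she is contracted at level $\epsilon_i$ and paid $p_i$, her utility is

$$
u_i=\begin{cases}p_i-v_i\epsilon_i,&\epsilon_i\le g_i,\\ -\infty,&\epsilon_i>g_i.\end{cases}
$$

She reports a pair $(b_i,\hat g_i)$. A *privacy-passive* worker is known to have no cap and reports only $b_i$. As in [1], the cost depends on the contracted level, and the reports themselves are not sensitive. Costs such as $v_i\epsilon_i^2$ or $v_i(e^{\epsilon_i}-1)$ reduce to this model by a change of coordinates in $K$.

*2) Design Objectives:* A mechanism is *truthful* if reporting $(v_i,g_i)$ is a dominant strategy. It is *individually rational* if that report always gives nonnegative utility. Our randomized mechanisms have both properties for every outcome of their coins, and so are *universally truthful*. We seek a feasible allocation with a small total payment.

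### C. The Single-Price Benchmark

*Definition 1:* The single-price optimum is

$$
U=\inf\Big\{|x|\cdot\max_{i:x_i>0}v_i\;:\;x\in K,\ x\le g\Big\}.
$$

Let $U_{-i}$ be the same quantity under the additional constraint $x_i=0$, and let $B=\max_iU_{-i}$.

For $\beta>0$, define

$$
F_\beta=\{x\in K:\ x\le g,\ \ v_i|x|\le\beta\text{ whenever }x_i>0\}. \tag{2}
$$

These sets are compact and increase with $\beta$. Hence $F_\beta\ne\emptyset$ exactly when $\beta\ge U$, and a finite infimum is attained. Since $K$ is closed and excludes zero, $U>0$. Also, $U\le U_{-i}$ whatever the cost and cap of worker $i$ are.

*Assumption 1:* No worker is indispensable, that is, $B<\infty$.

We use this assumption only for feasibility and payment bounds. Truthfulness will hold at all reports. Removing a worker in the benchmark is necessary, even in model (1).

*Proposition 1:* For $K=\{(1,0),(0,1)\}$, no truthful, individually rational, always feasible mechanism pays at most a constant times $U$ in expectation.

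*Proof:* At costs $(1,1)$, some worker, say worker 1, has expected allocation at least $1/2$. At costs $(t,1)$ with $t<1$, she can obtain utility at least $(1-t)/2$ by reporting $1$. Her payment is therefore at least this much, whereas $U=t$. □

This $K$ is (1) with $w_1=w_2=W=1/2$, and here $U$ is also the optimal total cost.

### D. Stacking Budgets

A *contract* $(q,\tau)$ buys quantity $q>0$ at unit price $\tau$. We picture it as the rectangle $[0,q]\times[0,\tau]$.

*Definition 2:* A *family of rounds* specifies, for each budget $\beta>0$, a rule $M_\beta$ that maps reports to finitely many contracts per worker, subject to the following conditions.

- **(R1)** The total area of the contracts is at most $\beta$. For fixed reports, no contract is issued when $\beta$ is sufficiently small.
- **(R2)** Every contract of worker $i$ has $q\le\hat g_i$ and $\tau\ge b_i$.
- **(R3)** Fix the others' reports. If some report gives worker $i$ a contract $(q',\tau')$ with $q'\le g_i$ and $\tau'>v_i$, then her truthful report gives her a contract $(q,\tau)$ with $q\ge q'$ and $\tau\ge\tau'$.

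A round *succeeds* if giving each worker her largest contracted quantity is feasible.

**Algorithm 1: Budget Stacking**

1. Fix $\gamma>1$ and $\xi\in[0,1)$. Let $\Gamma=\{\gamma^{k+\xi}:k\in\mathbb Z\}$.
2. For each worker $i$, let $\beta_i$ be the smallest $\beta\in\Gamma$ such that $M_\beta$ succeeds for every report of $i$, with the others' reports fixed. If there is none, set $\beta_i=0$.
3. Worker $i$ keeps the contracts issued to her, on the actual reports, by all rounds $\beta\in\Gamma$ with $\beta\le\beta_i$.
4. Let $\epsilon_i$ be the largest quantity she keeps, or zero if she keeps none. Pay her the area of the union of her rectangles.

By (R1), $\beta_i$ is well defined and each worker keeps finitely many contracts.

*Lemma 1:* For any $\gamma$ and $\xi$, Algorithm 1 is truthful and individually rational.

*Proof:* The rounds from which worker $i$ keeps contracts do not depend on her report. If she is truthful, (R2) gives $\epsilon_i\le g_i$, and all her prices are at least $v_i$. Her utility is then

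$$
\operatorname{area}\bigcup_{(q,\tau)}[0,q]\times[v_i,\tau]\ \ge0. \tag{3}
$$

Consider another report, resulting in $\epsilon_i'$. If $\epsilon_i'>g_i$, her utility is $-\infty$. Otherwise, let $\phi(t)$ be the highest price among her kept contracts of quantity at least $t$. Her utility is

$$
\int_0^{\epsilon_i'}(\phi(t)-v_i)\,dt\ \le\ \operatorname{area}\bigcup_{(q',\tau'):\,\tau'>v_i}[0,q']\times[v_i,\tau'].
$$

Every contract on the right has $q'\le g_i$. By (R3), its rectangle lies inside a rectangle of (3) from the same round. The deviation therefore gains nothing. □

*Lemma 2:* Fix the reports and numbers $0\le\beta_{\rm lo}\le\beta_{\rm hi}<\infty$. Suppose that no round below $\beta_{\rm lo}$ issues a contract. Suppose also that every round with $\beta\ge\beta_{\rm hi}$ succeeds, even if any one worker changes her report. Then Algorithm 1 returns a feasible allocation, and:

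- with $\gamma=2$ and $\xi=0$, it pays at most $4\beta_{\rm hi}$;
- with $\xi$ uniform, its expected payment is at most $(\gamma\beta_{\rm hi}-\beta_{\rm lo})/\ln\gamma$.

*Proof:* Let $\beta^*$ be the smallest budget in $\Gamma$ that succeeds on the actual reports. The hypothesis and the definition of $\beta_i$ give

$$
\beta^*\le\beta_i<\gamma\beta_{\rm hi}\qquad\text{for all }i.
$$

Everyone keeps her contracts from round $\beta^*$, so the allocation is feasible.

The area of a union is at most the sum of the areas. By (R1),

$$
\sum_ip_i\le\sum_{\beta\in\Gamma\cap[\beta_{\rm lo},\,\gamma\beta_{\rm hi})}\beta .
$$

For $\gamma=2$, this geometric series is at most $4\beta_{\rm hi}$. For uniform $\xi$, its expectation is

$$
\int_{\mathbb R}\gamma^t\,\mathbf 1[\beta_{\rm lo}\le\gamma^t<\gamma\beta_{\rm hi}]\,dt=\frac{\gamma\beta_{\rm hi}-\beta_{\rm lo}}{\ln\gamma}.\qquad\square
$$

## III. INCENTIVE MECHANISM: THE CASE WITH PRIVACY-PASSIVE WORKERS

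### A. Mathematical Formulation

At a single price, a platform with available workers $S$ faces the covering problem

$$
\text{minimize }|x|\quad\text{subject to }x\in K,\ \operatorname{supp}x\subseteq S. \tag{4}
$$

Let $\mathcal A$ be a deterministic algorithm that returns an $\alpha$-approximate solution $\mathcal A(S)$, or correctly reports that (4) is infeasible.

### B. Mechanism Design

**Algorithm 2: Descending Round With Budget $\beta$**

1. Set $S=\mathcal N$ and $\tau=\infty$.
2. If (4) is infeasible, stop without issuing contracts. Otherwise, set $x=\mathcal A(S)$ and $\tau\leftarrow\min\{\tau,\beta/|x|\}$.
3. Remove from $S$ every worker with $b_i>\tau$.
4. If $\operatorname{supp}x\subseteq S$, issue $(x_i,\tau)$ to each $i\in\operatorname{supp}x$ and stop. Otherwise, return to step 2.

### C. Analysis

*Theorem 1:* For privacy-passive workers, Algorithms 1 and 2 are truthful and individually rational. Under Assumption 1, they return a feasible allocation. With $\gamma=2$ and $\xi=0$, they pay at most $4\alpha B$ and make polynomially many calls to $\mathcal A$. With $\gamma=e$ and uniform $\xi$, they pay at most $e\alpha B$ in expectation.

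The polynomial is in $n$, $\log\alpha$, and the bit length of the bids and of the outputs of $\mathcal A$.

*Proof:* A round that issues contracts spends $\tau|x|\le\beta$. It also has $\beta\ge\min_jb_j\cdot\min_{x\in K}|x|>0$. This gives (R1), and step 3 gives (R2).

For (R3), suppose that a report wins a contract at price $\tau>v_i$. Prices never rise, so neither that report nor $v_i$ exceeds any price in the run. The truthful run is therefore identical. Lemma 1 applies.

Next, let $x^*$ attain $U$, with unit price $\tau^*$, and let $\beta\ge\alpha U$. As long as $\tau\ge\tau^*$, no member of $\operatorname{supp}x^*$ has been removed. Then $|\mathcal A(S)|\le\alpha|x^*|$, so $\beta/|\mathcal A(S)|\ge\tau^*$. By induction, the price never falls below $\tau^*$, and the round succeeds. Since $U\le U_{-i}\le B$ for every bid of any one worker $i$, Lemma 2 applies with $\beta_{\rm hi}=\alpha B$.

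It remains to count calls. A round makes at most $n+1$ calls. A worker's bid affects the round only through the iteration in which she is removed. To test step 2 of Algorithm 1, it thus suffices to try the prices of the run in which she is never removed, and one larger bid.

If (4) is infeasible on $\mathcal N\setminus\{i\}$, then $\beta_i=0$. All other relevant budgets lie between

$$
\frac{\min_jb_j\cdot|\mathcal A(\mathcal N)|}{\alpha}
\quad\text{and}\quad
2\alpha\max_jb_j\cdot\max_i|\mathcal A(\mathcal N\setminus\{i\})|,
$$

where the last maximum is over the feasible instances. This interval contains polynomially many powers of two. □

### D. Benchmarks With More Than One Price

Let $K$ be a set system. Define

$$
C=\max_i\ \min_{T\in K:\,i\notin T}\ \sum_{j\in T}v_j,
$$

the true optimal cost after the worst removal. For disjoint paths, this is the cost of the second-cheapest path. Given a public partition of the workers into classes $\mathcal N_1,\dots,\mathcal N_r$, define

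$$
B_r=\max_i\ \min_{T\in K:\,i\notin T}\ \sum_{c=1}^r|T\cap\mathcal N_c|\max_{j\in T\cap\mathcal N_c}v_j ,
$$

where empty terms are zero. One class gives $B$, and $n$ singleton classes give $C$.

*Theorem 2:* For every set system with privacy-passive workers, there are deterministic, truthful, individually rational mechanisms that, under Assumption 1, are feasible and have the following guarantees.

(a) Given predictions $\lambda_i>0$, the payment is at most $8\min\{\eta^2,n\}\,C$, where $\eta=\max_i\max\{v_i/\lambda_i,\lambda_i/v_i\}$. The mechanism does not know $\eta$.

(b) Given $r$ classes, the payment is at most $8r(\lceil\log_2n\rceil+1)\,B_r$.

No bound on running time is claimed here.

*Proof:* (a) In round $\beta$, run Algorithm 2 twice with $\alpha=1$, each time with budget $\beta/2$. The first run uses the original units. The second uses quantities $\lambda_ix_i$ and bids $b_i/\lambda_i$, and its contracts are converted back. The combined contracts satisfy (R1)–(R3), and the round succeeds if either run does.

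For any team $T$,

$$
|T|\max_{j\in T}v_j\le n\sum_{j\in T}v_j,
\qquad
\Big(\sum_{j\in T}\lambda_j\Big)\max_{j\in T}\frac{v_j}{\lambda_j}\le\eta^2\sum_{j\in T}v_j.
$$

Apply Lemmas 1 and 2 with $\beta_{\rm hi}=2\min\{\eta^2,n\}C$.

(b) Put $D=\lceil\log_2n\rceil+1$ and $z=\beta/(rD)$. For a team $T$, set

$$
\tau_c(T)=z\,2^{-\lceil\log_2|T\cap\mathcal N_c|\rceil},
$$

with $\tau_c(T)=\infty$ if the intersection is empty. Call $T$ acceptable if each member bids at most the price of her class. Select the first acceptable team in a fixed order.

When a winner lowers her bid, every newly acceptable team contains her, so she still wins. Give each winner the contract $(1,t)$, where $t$ is her largest winning bid. Conditions (R2) and (R3) follow. No contract is issued if $z<\min_jb_j$.

To bound the spending, consider a winner in class $c$ with threshold $t$. Let $T'$ be the team selected when she bids $t$. Then $\tau_c(T')=t$, since she would still win by bidding $\tau_c(T')$. Raising her bid to $t$ does not affect the acceptability of any team with $\tau_c\ge t$. Hence $T'$ is the first such team that is acceptable at the actual bids, and it depends only on $(c,t)$.

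All class-$c$ winners with threshold $t$ therefore belong to $T'$. Together they receive at most $t\,|T'\cap\mathcal N_c|\le z$. There are at most $rD$ pairs $(c,t)$, which proves (R1).

Finally, a team is acceptable once $z$ is at least twice its cost at class prices. Apply Lemmas 1 and 2 with $\beta_{\rm hi}=2rDB_r$. □

## IV. INCENTIVE MECHANISM: THE CASE WITH PRIVACY-PROACTIVE WORKERS

### A. Problem Formulation

We return to an arbitrary closed $K$, now with private caps. The difficulty is that different workers can steer the platform toward different profiles. Compensating each of them for her own favorite profile could cost $n$ budgets. We avoid this by ordering the profiles so that any outcome a worker can force and accept is no better for her in either price or quantity.

### B. Mechanism Design

Order profiles by increasing $|x|$, breaking ties lexicographically, and denote this total order by $\preceq$. Every nonempty compact set has a first element, obtained by successively minimizing $|x|,x_1,\dots,x_n$.

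**Algorithm 3: Proportional Round With Budget $\beta$**

1. Form $F_\beta$ as in (2), using the reported costs and caps.
2. If $F_\beta$ is empty, issue no contracts. Otherwise, let $x^\beta$ be its first element.
3. Issue $(x_i^\beta,\ \beta/|x^\beta|)$ to each worker with $x_i^\beta>0$.

For these rounds, $\beta_i$ is the smallest grid budget that is at least $U_{-i}$. Indeed, a sufficiently high bid excludes worker $i$ from $F_\beta$, and profiles with $x_i=0$ are unaffected by her report.

### C. Analysis

*Lemma 3:* Algorithm 3 satisfies (R1)–(R3).

*Proof:* A successful round spends exactly $\beta$. Rounds below the single-price optimum of the reports issue nothing. This gives (R1), and (R2) is the definition of $F_\beta$.

For (R3), fix the others' reports. Suppose that the report $(b',g')$ selects $x'$, where

$$
0<x_i'\le g_i,\qquad \beta/|x'|>v_i.
$$

Then $x'$ is also available under the truthful report. That report therefore selects some $x\preceq x'$. In particular, $|x|\le|x'|$, so its price is at least $\beta/|x'|$.

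Suppose that $x_i<x_i'$. Then

$$
x_i<x_i'\le g',\qquad b'|x|\le b'|x'|\le\beta.
$$

Thus $x$ is available under $(b',g')$ as well, which gives $x'\preceq x$. It follows that $x=x'$, a contradiction. Hence $x_i\ge x_i'$. □

*Theorem 3 (Main Result):* Let $K\subseteq\mathbb R_+^n$ be any nonempty closed set with $0\notin K$. For every $\gamma$ and $\xi$, Algorithms 1 and 3 are individually rational and truthful in costs and caps jointly. Under Assumption 1, they return a feasible allocation that respects every cap, and:

(a) with $\gamma=2$ and $\xi=0$, the total payment is at most $4B$;

(b) with uniform $\xi$, the expected total payment is at most $(\gamma B-U)/\ln\gamma$. For $\gamma=e$, this is $eB-U$.

*Proof:* Lemmas 1 and 3 give the incentive properties, and (R2) enforces the caps. No round below $U$ issues a contract. If $\beta\ge B$, then for each $i$ the set $F_\beta$ contains a profile with $x_i=0$, which remains available whatever she reports. Apply Lemma 2 with $\beta_{\rm lo}=U$ and $\beta_{\rm hi}=B$. □

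The ratio tends to one when no worker has much market power.

*Corollary 1:* Fix $0<\delta\le1$ and take $\ln\gamma=\sqrt{2\delta}$. Whenever $B\le(1+\delta)U<\infty$, the expected payment is at most $(1+\sqrt{2\delta}+O(\delta))\,U$.

*Proof:* With $s=\sqrt{2\delta}$, the ratio in Theorem 3(b) is at most

$$
\frac{e^s(1+\delta)-1}{s}=1+\frac s2+\frac\delta s+O(\delta).\qquad\square
$$

In general, the auction may contract for more privacy loss than the chosen scheme uses. This does not happen in our two examples.

*Corollary 2:* Under Assumption 1, for a set system or for the profiles (1), the allocation of Theorem 3 belongs to $K$.

*Proof:* Let $\beta^*$ be the first successful grid budget. If $x_i^{\beta^*}=0$, then that round succeeds whatever $i$ reports. Hence $\beta_i=\beta^*$ and $\epsilon_i=0$. This settles the claim for set systems.

For (1), every recruited worker has $x_i=w_i(1+|x|)$. Since $F_\beta$ grows with $\beta$, the total $|x^\beta|$ cannot increase. A worker recruited at $\beta^*$ therefore never receives a larger quantity in a later round. Thus $\epsilon=x^{\beta^*}$. □

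*Remarks:*

- Algorithm 3 needs exact optimization. If $K$ is an explicitly given rational polyhedron, then $F_\beta$ is a union of $n$ polytopes, one for each possible highest bid. Each round then takes polynomial time.
- For (1), even feasibility with caps is NP-hard. The caps $g_i=w_i/(1-W)$ force $w(S)=W$, which is subset sum.
- The benchmark uses one price, but the auction may pay different unit prices to different workers.

## V. PERFORMANCE LIMITS

The lower bounds use finite sets $K$ and privacy-passive workers. Throughout this section, a *mechanism* may be randomized and need only be truthful and individually rational in expectation. It must be feasible with probability one whenever Assumption 1 holds.

### A. One Price

*Theorem 4:*

(a) For every $\rho<4/3$, there is a $K$ on which no mechanism always pays at most $\rho B$ in expectation.

(b) For every $0<\delta\le1/16$, there is a $K$ on which no mechanism pays at most $(1+\sqrt\delta/22)\,U$ in expectation at all costs with $B\le(1+\delta)U$.

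*Proof:* Fix $0<c_0\le\dots\le c_{J-1}$ and put $c_J=\infty$. Take integers $k\ge2$ and $m>k+J$, and a number $\nu\in(0,1)$. The workers are a group $G$ of size $m$ and two others, $a$ and $a'$. The set $K$ contains two kinds of profiles, with all unspecified coordinates zero.

- A *wide* profile buys $1/(m-1)$ from all but one member of $G$.
- For $0\le t<J$, a *type-$t$* profile buys $1$ from all but $k+t$ members of $G$, and $c_t/\nu$ from one of $a,a'$.

For $R\subseteq G$, give cost $1$ to the members of $R$ and cost $\nu$ to everyone else. Say that $R$ has level $t$ if $|R|=k+t$, where $0\le t\le J$. The wide profiles ensure Assumption 1.

At a single price, a wide profile costs $1$. A type-$t'$ profile that uses a member of $R$ costs at least $1$. One that avoids $R$ has $t'\ge t$ and costs between $c_{t'}$ and $c_{t'}+\nu m$. Consequently, at level $t<J$,

$$
\min\{1,c_t\}\le U\le\min\{1,c_t+\nu m\},
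\qquad B\le\min\{1,c_{t+1}+\nu m\}. \tag{5}
$$

Choose $R$ uniformly at level $t$. Let $f_t$ be the probability that the allocation dominates no profile of type $t$ or higher. In particular, $f_J=1$.

Outside this event, $\epsilon_a+\epsilon_{a'}\ge c_t/\nu$. By individual rationality, the expected payment to $a$ and $a'$ is at least $(1-f_t)c_t$.

On the event, the allocation dominates a wide profile or one of type below $t$. Either way,

$$
\sum_{i\in R}\epsilon_i\ge\frac{|R|-1}{m-1}.
$$

A uniformly random member of $R$ therefore has expected allocation at least $(1-1/k)f_t/m$.

At level $t<J$, any worker in $G\setminus R$ can report cost $1$, which produces level $t+1$. By truthfulness and individual rationality, her expected payment is at least $1-\nu$ times her expected allocation after that report. Adding a uniform outsider to a uniform $R$ gives a uniform set at level $t+1$ with a uniform marked member. Summing over the outsiders, the average total payment at level $t$ is at least

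$$
(1-f_t)c_t+\frac{m-k-t}{m}(1-\nu)\Big(1-\frac1k\Big)f_{t+1}. \tag{6}
$$

Suppose that the mechanism in question exists for all parameter values. Let $k\to\infty$, $m/k\to\infty$, and $\nu m\to0$. Pass to a subsequence along which every $f_t$ converges. Then (6) tends to $(1-f_t)c_t+f_{t+1}$.

(a) We may assume $\rho\ge1$. Set $c_t=1/2$ for all $t<J$. For $t\le J-2$, (5) and (6) give

$$
f_{t+1}\le\frac{\rho-1}{2}+\frac{f_t}{2}.
$$

Thus $f_{J-1}\le\rho-1+2^{-(J-1)}$. At $t=J-1$, they give $1+(1-f_{J-1})/2\le\rho$. Together these imply $3\rho/2\ge2-2^{-J}$, a contradiction for large $J$.

(b) Put

$$
h=\delta/4,\quad M=\lceil\sqrt{12/\delta}\rceil\le4/\sqrt\delta,\quad J=4M+1,\quad c_t=1+(t-2M)h.
$$

Then $c_0\ge1/2$. Once $\nu m\le\delta/4$, (5) gives $B\le(1+\delta)U$ at all levels $t<4M$. A payment bound of $(1+\sigma)U$ at these levels implies, in the limit,

$$
f_{t+1}-f_t+f_t(1-c_t)^++(1-f_t)(c_t-1)^+\le\sigma. \tag{7}
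$$

Let $z=Mh$. Then $z\le1/4$ and $Mz\ge3$, so $(1-z)^M\le(1+z)^{-M}\le1/4$. We apply (7) on three ranges.

- For $t<M$, it gives $f_{t+1}\le(1-z)f_t+\sigma$. Hence $f_M\le1/4+\sigma/z$.
- For $M\le t<3M$, it gives $f_{3M}-f_M\le2M\sigma$.
- For $3M\le t<4M$, it gives $(1+z)(1-f_t)\le1-f_{t+1}+\sigma$. Hence $1-f_{3M}\le1/4+\sigma/z$.

Adding these bounds and using $1/z\le M/3$ yields $1/2\le8M\sigma/3$. Therefore

$$
\sigma\ge\frac{3}{16M}\ge\frac{3\sqrt\delta}{64}>\frac{\sqrt\delta}{22}.\qquad\square
$$

### B. Several Prices

The next bound is the two-path argument of [5], [6], [9]. We include it to show that Theorem 2(a) is tight up to a constant and Theorem 2(b) up to a logarithmic factor, also for randomized mechanisms.

*Theorem 5:* Let $K$ consist of two disjoint teams of $L$ workers each. For every mechanism, there are costs in $\{1,L+1\}$ at which its expected payment is at least $LC/4$.

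*Proof:* Call a worker expensive if her cost is $L+1$. When exactly one worker $i$ in the first team and one worker $j$ in the second are expensive, feasibility gives $\epsilon_i+\epsilon_j\ge1$.

When only $j$ is expensive, worker $i$ can imitate an expensive worker. Her expected payment is thus at least $L$ times her expected allocation when both are expensive. The same holds with $i$ and $j$ exchanged.

Summing over the $L^2$ pairs, the $2L$ cost vectors with one expensive worker have total expected payment at least $L^3$. One of them has payment at least $L^2/2$, and each has $C=2L$. □

Predicting $\sqrt{L+1}$ for every worker gives $\eta^2=L+1$, and hence the lower bound $\Omega(\min\{\eta^2,n\})$. Making each worker her own class gives $r=2L$ and $B_r=C$, and hence the lower bound $\Omega(r)$.

## VI. CONCLUSION

When no worker is indispensable, a truthful platform can pay within a constant factor of the best single price with one worker removed. This holds for every closed set of nonzero privacy profiles, even when both linear costs and caps are private. The ratio approaches one at the optimal rate $\Theta(\sqrt\delta)$ as individual market power vanishes.

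Three questions remain unresolved. The best randomized constant lies between $4/3$ and $e$. For $r$ prices, a logarithmic gap remains. Finally, we do not know whether approximation algorithms can be used as black boxes when caps are private.
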